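# THE PRICE OF TELLING EXCEPTIONS FROM NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ noise-free examples suffice to show that no rule in a class explains the data. We ask how many noisy labels are needed to reach the same conclusion when any example may be relabeled. With flip probability $\eta$ and $q=1-2\eta$, majority voting uses $O(n\log n/q^2)$ labels. Adaptive relabeling is known to remove the logarithm for realizable PAC learning, for finding a rare positive, and for estimating a prevalence. We prove that there is no such constant-overhead principle in general. For some rule classes, every adaptive design needs $\Omega(n\log\log n/q^2)$ labels, even if the input distribution is known and the learner chooses the inputs. We also prove that the cost of majority voting is never necessary: $O(n\sqrt{\log n\log\log n}/q^2)$ labels suffice for every rule class and every distribution. As a consequence of the lower bound, some problems that can be decided from a random constant fraction of their input bits have superlinear noisy query complexity.

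## 1 INTRODUCTION

A learner whose data disagree with every rule it knows must decide whether the disagreements are real. It can draw new *types*, or it can collect further noisy *tokens* of types it has already seen. Anonymous (2026) studies this allocation problem for finite, approximately equidistant rule classes. There it is enough to repeat one type and observe every other type once. That paper leaves richer rule classes and adaptive acquisition open.

The general question is whether a well-designed learner ever has to pay more for noise than the basic factor $q^{-2}$. There is a natural reason to expect that it does not. Most labels agree with what the other data predict and need little checking. Surprising labels are rare, so the learner can afford to check them thoroughly. This argument succeeds in several classical problems.

We study the problem of deciding whether a rule class has exceptions. Let $B^\star(n,q)$ be the worst-case number of tokens needed to detect exceptions that $n$ noise-free types would expose. Designs fixed in advance need $\Theta(n\log n/q^2)$ tokens. For adaptive designs we prove

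$$c\,\frac{n\log\log n}{q^2}\;\le\;B^\star(n,q)\;\le\;C\,\frac{n\sqrt{\log n\,\log\log n}}{q^2}.$$

The lower bound is our main result. It rests on a class for which noise-free data prove that exceptions exist without indicating where they are. The same exceptions can be imitated by token noise, even after every type has been denoised to a vanishing error rate. No small set of surprising labels is available to check.

The upper bound shows that the worst case is nevertheless far cheaper than denoising every type. It requires no assumption on the size or structure of the class.

**Roadmap.**

- Section 3 defines the problem and records the fixed-design baseline.
- Section 4 states the lower bound and explains its construction.
- Section 5 gives the general adaptive design.
- The appendices contain complete proofs.

## 2 RELATED WORK

Constant overhead is known for several problems. The OR of $n$ bits can be computed with $O(n)$ adaptive noisy queries (Feige et al., 1994). Awasthi et al. (2017) obtain a constant number of labels per example for distribution-free realizable learning. Lee and Valiant (2021) give optimal adaptive estimators of a prevalence and show that nonadaptive ones lose a logarithm. Our upper bound uses the early-stopping check from this literature. In coding theory, linear codes that withstand random erasures also withstand a constant rate of random errors under a distance condition (Hązła et al., 2021). Corollary 1 below shows that no analogous transfer holds for general decision problems, even with adaptivity.

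Superlinear noisy query bounds are known for parity, majority, and functions of high influence (Reischuk and Schmeltz, 1991; Feige et al., 1994; Gu et al., 2025; see also Gu et al., 2026). These functions are sensitive to single bits, so they cannot be evaluated reliably from a random sample of their input. Our problem can be, and no two of its admissible inputs with different answers are adjacent. We borrow from Feige et al. and Gu et al. (2025) the reduction of noisy queries to a free nonadaptive phase followed by few exact queries. A $\log\log n$ overhead also occurs in noisy broadcast (Goyal et al., 2008), which is a different model.

The noise-free test we compare against is the canonical one-sided sample-based tester (Goldreich and Ron, 2016). Our upper bound uses the spread lemma (Alweiss et al., 2021; Frankston et al., 2021) and the density-restoring partition of Göös et al. (2017).

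## 3 PROBLEM FORMULATION

### 3.1 Types, tokens, and designs

A population is a distribution $P$ of a feature $X\in\mathcal X$ and a persistent state $Z\in\{-1,+1\}$. Types $(X_i,Z_i)$ are independent draws from $P$. The learner sees $X_i$ and may request tokens

$$Y_{ij}=Z_i\xi_{ij},\qquad P(\xi_{ij}=+1)=\frac{1+q}{2},$$

where the noise signs are independent and $0<q\le 1/2$ is known.

An *adaptive design* decides at each step, from everything observed so far, whether to draw a new type or revisit an old one. A *fixed design* chooses all repetition counts before seeing any token. The budget $B$ is a worst-case bound on the number of tokens.

### 3.2 Rules and exceptions

Let $\mathcal G$ be a nonempty class of rules $g:\mathcal X\to\{-1,+1\}$. A population *follows* $\mathcal G$ if $Z=g(X)$ almost surely for some $g\in\mathcal G$. In that case every observed violation of $g$ is transient.

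A population is *$n$-refutable* if, with probability at least $1/2$, no rule in $\mathcal G$ agrees with $n$ independent noise-free pairs $(X_i,Z_i)$. We assume that this event is measurable. Such a population has persistent exceptions to every rule, and $O(n)$ noise-free types expose them.

### 3.3 Minimax budget

A design *succeeds* if it accepts every population that follows $\mathcal G$ and rejects every $n$-refutable population, each with probability at least $2/3$. Let $B^\star(n,q)$ be the supremum over $(\mathcal X,\mathcal G)$ of the least budget of a successful adaptive design. Define $B^\star_{\rm fix}(n,q)$ in the same way for fixed designs.

The following baseline is standard, and Appendix A recalls its proof.

**Proposition 1** (Fixed designs)**.** $B^\star_{\rm fix}(n,q)=\Theta(n\log n/q^2)$.

## 4 ADAPTIVITY CANNOT MAKE NOISE FREE

**Theorem 1** (Unbounded overhead)**.** *There are constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $0<q\le1/2$, there are a set $\mathcal X$ of size $\Theta(n)$ and a class $\mathcal G$ for which every successful adaptive design has budget*

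$$B\ge c\,\frac{n\log\log n}{q^2}.$$

*The bound holds even if $X$ is known to be uniform and the learner may request tokens at any point of $\mathcal X$. It also holds if rejection is required only when $Z=f(X)$, where $f$ differs from a rule at no more than $\log_2n$ points and $n$ noise-free types refute $\mathcal G$ with probability at least $1-n^{-1/50}$.*

Call a point *marked* if its state is $+1$. The proof arranges the points in trees of depth $J\asymp\log\log n$. Rules require the marked points to contain certain subtrees, called skeletons, that satisfy a checksum at every node. Exceptions are created by unmarking the $2^J$ leaves $H$ of a random binary subtree of a skeleton. The construction has three properties.

1. **The exceptions are refutable.** After $H$ is unmarked, typically no valid skeleton remains, even if every point missed by a noise-free sample is counted as marked.
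2. **The exceptions cannot be located.** Many sets would repair the damage, and no quarter of the tree meets all of them.
3. **The exceptions resemble noise.** Given the skeleton, $H$ can hide among errors of rate $e^{-\Theta(J)}$.

The difficulty is to have the first and third properties together. At level $j$, the choice of $H$ involves $2^{J-j}$ selections among $e^{\Theta(2^j)}$ options. Each level therefore adds a constant amount of entropy per point of $H$, and these contributions sum to $\Theta(J)$. Without checksums, the entropy of the possible repairs would accumulate in the same way, and a noise-free sample could not exclude them all. The checksums cut the repairs back at every level while leaving the choices of $H$ intact.

The construction also gives a statement about noisy computation.

**Corollary 1** (Erasures do not reduce to noisy queries)**.** *For every fixed $p\in(0,1)$ there are promise problems on $N$ bits, for arbitrarily large $N$, that can be decided with one-sided error $o(1)$ when each bit is revealed independently with probability $p$, but that require $\Omega_p(N\log\log N/q^2)$ adaptive noisy queries.*

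## 5 ADAPTIVE REPETITION WITHOUT DENOISING

**Theorem 2** (A design for every rule class)**.** *There are constants $C$ and $n_0$ such that, for every class $\mathcal G$, every $n\ge n_0$, and every $0<q\le1/2$, some successful adaptive design uses $24n$ types and at most*

$$C\,\frac{n\sqrt{\log n\,\log\log n}}{q^2}$$

*tokens. The design does not need to know the distribution of $X$.*

The design first denoises every type to error rate $e^{-2L}$, where $L=\sqrt{\log n\log\log n}$. This leaves $n^{1-o(1)}$ wrong labels, and it does not try to find them all. It discards wrong labels and accepts if a random half of what remains is likely to fit some rule.

The analysis splits the errors that still matter into a spread part and a kernel. Random subsampling neutralizes the spread part. The kernel has entropy $O(\log\log n)$ per element, while finding one of its elements unexpectedly yields $\Omega(L)$ nats. Checking an $O(\log\log n/L)$ fraction of the types therefore halves the kernel. After $O(\log n)$ halvings, the cost of this search matches that of the initial denoising.

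## 6 DISCUSSION

Theorem 1 rules out any general conversion of noise-free procedures into noisy ones at $O(q^{-2})$ tokens per type. It does so for a one-bit decision, with a known input distribution and unlimited computation. The known constant-overhead results therefore depend on the structure of their problems.

We have not determined the exact order of $B^\star(n,q)$, since a gap remains between the two theorems. Theorem 2 concerns refutation of a rule class and does not cover arbitrary two-sided tests. Its design is not computationally efficient. The class in Theorem 1 is artificial and the constants are large, so that theorem limits general principles and makes no prediction at practical sample sizes.

## 7 CONCLUSION

Adaptive repetition always detects exceptions at an overhead far below the $\log n$ of majority voting. For some rule classes, that overhead must still grow with the number of types.

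## REFERENCES

Ryan Alweiss, Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

Anonymous. Statistical limits of learning rules from exceptions. Submission to ICLR 2027, 2026.

Pranjal Awasthi, Avrim Blum, Nika Haghtalab, and Yishay Mansour. Efficient PAC learning from the crowd. In *COLT*, 2017.

Uriel Feige, Prabhakar Raghavan, David Peleg, and Eli Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Keith Frankston, Jeff Kahn, Bhargav Narayanan, and Jinyoung Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2), 2021.

Oded Goldreich and Dana Ron. On sample-based testers. *ACM Transactions on Computation Theory*, 8(2), 2016.

Mika Göös, Toniann Pitassi, and Thomas Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

Navin Goyal, Guy Kindler, and Michael Saks. Lower bounds for the noisy broadcast problem. *SIAM Journal on Computing*, 37(6), 2008.

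Yuzhou Gu, Xin Li, and Yinzhan Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. In *COLT*, 2025.

Yuzhou Gu, Xin Li, and Yinzhan Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448, 2026.

Jan Hązła, Alex Samorodnitsky, and Ori Sberlo. On codes decoding a constant fraction of errors on the BSC. In *STOC*, 2021.

Jasper C. H. Lee and Paul Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *SODA*, 2021.

Rüdiger Reischuk and Bernd Schmeltz. Reliable computation with noisy circuits and decision trees: A general $n\log n$ lower bound. In *FOCS*, 1991.

## A PROOF PRELIMINARIES

Logarithms are natural unless a base is shown. A *$p$-random subset* contains each element independently with probability $p$. We use two published results.

**Lemma 1** (Chernoff bounds)**.** *Let $S$ be a sum of independent variables in $[0,w]$, with mean $\mu$. Then $P(S\le\mu/2)\le e^{-\mu/(8w)}$. For $\mu'\ge\mu$ and $0<\epsilon\le1$, we also have $P(S\ge(1+\epsilon)\mu')\le e^{-\epsilon^2\mu'/(3w)}$.*

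A random set $D$ is *$K$-spread* if $P(T\subseteq D)\le K^{-|T|}$ for every set $T$.

**Lemma 2** (Frankston et al., 2021)**.** *There is an absolute constant $C_0$ such that the following holds. If $D\subseteq[N]$ is $K$-spread, $N\ge2$, and $p=C_0\log N/K\le1$, then a $p$-random subset of $[N]$ contains a member of the support of $D$ with probability at least $1/2$.*

Let $P_+^r$ and $P_-^r$ be the laws of $r$ tokens under the two states. For $q\le1/2$,

$$\sum_v\frac{P_-^r(v)^2}{P_+^r(v)}=\Big(1+\frac{4q^2}{1-q^2}\Big)^r\le e^{6rq^2},\tag{1}$$

and the same holds with the signs exchanged.

*Proof of Proposition 1.* For the upper bound, recover the states of $2n$ types by majority vote and check consistency with $\mathcal G$.

For the lower bound, let $X$ be uniform on $n$ points and let $\mathcal G$ contain only the constant rule $-1$. One exception at a uniformly random point makes the population $n$-refutable. Condition on the features and repetition counts. At least $0.9n$ points receive at most $10B/n$ tokens. Given that the exception is among them, (1) bounds the $\chi^2$ divergence from the null by $e^{60Bq^2/n}/(0.9n)$. If $B\le n\log n/(100q^2)$, the total variation distance is therefore at most $0.1+o(1)$. □

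## B PROOF OF THEOREM 1

### B.1 Blocks, skeletons, and checksums

Set

$$\lambda=2^{11},\qquad u_j=\lambda^{2^j},\qquad\theta=\lambda^{-27}.$$

A *level-0 block* consists of $\lambda^5$ points. A *level-$(j+1)$ block* is a disjoint union of $u_j^2$ level-$j$ blocks, called its children. A level-$j$ block thus has $N_j=\lambda^3u_j^2$ points. We identify all blocks of the same level.

A *skeleton* of a level-0 block is a set consisting of one point. A skeleton of a level-$(j+1)$ block is a union of skeletons of $u_j$ distinct children.

We will choose *checksums* $h_j$ that map level-$(j+1)$ skeletons to $\{1,\dots,u_j^4/8\}$. A *target assignment* $\tau$ gives a checksum value to each sub-block of positive level, including the block itself. A skeleton is *admissible* for $\tau$ if, in every such sub-block that it meets, its restriction has the assigned checksum.

We define a random *instance* $(\tau,R,\sigma,H)$ of each level. Here $R$ is a marked set, $\sigma\subseteq R$ is an admissible skeleton, and $H\subseteq\sigma$.

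At level 0, the sets $R=\sigma=H$ consist of one uniform point. At level $j+1$, draw independent instances $(\tau_a,R_a,\sigma_a,H_a)$ for the children. Independently, choose a uniform set $I$ of $u_j$ children and a uniform pair $\{b,b'\}\subset I$. Put

$$\sigma=\bigcup_{a\in I}\sigma_a,\qquad R=\bigcup_{a\in I}R_a\;\cup\;\bigcup_{a\notin I}(R_a\setminus H_a),\qquad H=H_b\cup H_{b'}.$$

The assignment $\tau$ consists of all the $\tau_a$ and the target $h_j(\sigma)$ for the whole block.

At level $j$ we have $|H|=2^j$. The *display* of an instance is $D=(\tau,R\setminus H)$. Let $W$ be an independent $\theta$-random subset of the block, and write

$$\beta_j=\tfrac14+2^{-j-2},\qquad s_j=\frac{2^{2j+10}}{u_j},\qquad g_j=\frac{u_j^{-21}}{200}.$$

**Lemma 3.** *The checksums can be chosen so that the following hold at every level $j$.*

*(a) For every possible display and every skeleton $s$, $P(\sigma=s\mid D)\le u_j^{-5}$.*

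*(b) For every possible display and every set $Q$ with $|Q|\le\beta_jN_j$, $P(H\cap Q=\emptyset\mid D)\ge s_j$.*

*(c) The expected number of admissible skeletons in $R\cup W$, other than $\sigma$, is at most $1/u_j$.*

*(d) The expected number of admissible skeletons in $(R\setminus H)\cup W$ is at most $g_j$.*

*Proof.* At level 0 the display is empty, so (a) and (b) hold with $\beta_0=s_0=1/2$. Both expectations are at most $\lambda^5\theta=\lambda^{-22}$, which gives (c) and (d).

Assume the claims at level $j$. Write $u=u_j$, $m=u^2$, and $\rho=8u^{-4}$. Choose $h_j$ uniformly at random, so that each skeleton takes each value with probability $\rho$, independently of the others.

**Before the new checksum is revealed.** Let $V$ consist of the set $I\setminus\{b,b'\}$, the triples $(\tau_a,R_a,\sigma_a)$ of its members, and the displays of the remaining $m-u+2$ children. Let $\nu_V$ be the conditional law of $(\sigma,H)$ given $V$. It does not depend on $h_j$.

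The displays of the remaining children are independent and identically distributed. Hence, given $V$, the pair $\{b,b'\}$ is uniform among these children. Given the pair, its two instances are independent, each conditioned only on its own display. Since $\sigma$ and $V$ determine the pair, (a) gives

$$\nu_V(\sigma=s)\le u^{-10}\Big/\binom{m-u+2}{2}\le4u^{-14}.\tag{2}$$

Let $|Q|\le\beta_{j+1}N_{j+1}$. The number of children containing more than $\beta_jN_j$ points of $Q$ is at most $(\beta_{j+1}/\beta_j)m\le(1-2^{-j-2})m$. Thus at least

$$2^{-j-2}m-u+2\ge2^{-j-3}m+1$$

of the remaining children contain at most $\beta_jN_j$ points of $Q$. Both $b$ and $b'$ are among them with probability at least $2^{-2j-6}$. By (b),

$$\nu_V(H\cap Q=\emptyset)\ge2^{-2j-6}s_j^2=4s_{j+1}.\tag{3}$$

**After it is revealed.** Fix $V$, such a set $Q$, and a checksum value $t$. We want

$$\frac\rho2\le\nu_V(h_j(\sigma)=t)\le2\rho,\qquad\nu_V(h_j(\sigma)=t,\ H\cap Q=\emptyset)\ge2\rho s_{j+1}.\tag{4}$$

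As functions of $h_j$, both quantities are sums over skeletons of independent variables, which lie in $[0,4u^{-14}]$ by (2). Their means are $\rho$ and, by (3), at least $4\rho s_{j+1}$. Since $s_{j+1}\ge u^{-2}$, Lemma 1 shows that (4) fails with probability at most $3e^{-u^8}$.

Write $N=N_{j+1}\le u^7$. All targets together take at most $\sum_{i\le j}(N/N_{i+1})\log_2(u_i^4)\le N$ bits. The rest of $V$ is a set of children and two nested sets of points. There are therefore at most $24^N\le e^{4u^7}$ triples $(V,Q,t)$. With probability greater than $0.9$, (4) holds for all of them.

In that case, given $V$ and the target $t$, the law of $(\sigma,H)$ is $\nu_V$ conditioned on $h_j(\sigma)=t$. Under this law each skeleton has probability at most $4u^{-14}/(\rho/2)=u_{j+1}^{-5}$, and $H$ avoids $Q$ with probability at least $s_{j+1}$. The new display is a function of $(V,t)$, so averaging proves (a) and (b).

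**Counting skeletons.** Condition on $I,b,b'$, so that the children are independent. Call a skeleton a *candidate* if its restrictions to the children are admissible. Note that $umg_j\le1/2$.

Classify the candidates in $R\cup W$ by the number $i$ of their children outside $I$. By (c) and (d), their expected number is at most

$$(1+1/u)^u\sum_{i\ge0}(umg_j)^i\le6.$$

Classify the candidates in $(R\setminus H)\cup W$ by the number $i\ge2$ of their children outside $I\setminus\{b,b'\}$. Their expected number is at most

$$(1+1/u)^u\sum_{i\ge2}u^{i-2}(mg_j)^i\le6m^2g_j^2.$$

A candidate other than $\sigma$ has the same checksum as $\sigma$ with probability $\rho$. Apply Markov's inequality over $h_j$ to each of the two counts. With probability at least $1/3$, the expected numbers of admissible skeletons other than $\sigma$ are respectively at most

$$18\rho=144u^{-4}\le1/u_{j+1}\qquad\text{and}\qquad18\rho m^2g_j^2=144g_j^2.$$

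The first bound is (c). The skeleton $\sigma$ lies in $(R\setminus H)\cup W$ with probability $\theta^{|H|}=u_{j+1}^{-27}$. Since $u_{j+1}^{-27}+144g_j^2\le g_{j+1}$, we obtain (d). Because $0.9+1/3>1$, some $h_j$ satisfies all four claims. □

Fix these checksums from now on.

### B.2 Hiding the exceptions in noise

Fix a level $J$, and put

$$u=u_J,\qquad\delta=\lambda^{-1-J/2}.$$

Given $(\tau,R,\sigma)$, the set $H$ is obtained by choosing a uniform pair of the children used by $\sigma$ and recursing independently in both. This follows by induction, because $(\tau,R,\sigma)$ involves neither the pair $\{b,b'\}$ nor the sets $H_a$ for $a\in I$. Denote this law by $\kappa_\sigma$.

**Lemma 4.** *If $H,H'$ are independent draws from $\kappa_\sigma$ at level $J$, then $E\,\delta^{-|H\cap H'|}\le u$.*

*Proof.* Let $z_j$ be this expectation at level $j$, with $\delta$ held fixed. It does not depend on the skeleton. Two uniform pairs from $u_j$ children share one child with probability at most $4/u_j$, and both children with probability at most $4/u_j^2$. Hence

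$$z_{j+1}\le(1+2z_j/u_j)^2.$$

We claim that $z_j\le u_j^{1+(J-j)/2}$ for $j\le J$. For $j=0$ this is the identity $z_0=1/\delta$. If it holds for some $j<J$, then

$$z_{j+1}\le9u_j^{J-j}\le u_j^{J-j+1}=u_{j+1}^{1+(J-j-1)/2}.$$

Taking $j=J$ proves the lemma. □

A *full* block has targets $\tau$ and marked set $R$. A *deficient* block has targets $\tau$ and marked set $R\setminus H$. In either case its *missed set* is a $\delta$-random subset of its marked set.

We describe a helper who issues a report on a block. The report on a deficient block consists of its targets, marked set, and missed set.

To define the report on a full block, let $\mathbb P_0$ be the law of $(\tau,R,\sigma,M)$, where $M$ is the missed set. Let $\mathbb P_1$ be the law of $(\tau,R,\sigma,H,M)$ when $M$ is instead the union of $H$ and a $\delta$-random subset of $R\setminus H$. Then

$$\mathbb P_1(\tau,R,\sigma,H,M)=\mathbb P_0(\tau,R,\sigma,M)\,w(H),\qquad w(H)=\kappa_\sigma(H)\,\delta^{-|H|}\,\mathbf 1\{H\subseteq M\}.$$

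Under $\mathbb P_1$, the triple $O=(\tau,R\setminus H,M\setminus H)$ has exactly the law of the report on a deficient block.

Let $\Gamma=\sum_{H'}w(H')$ and $\mathcal A=\{\Gamma\le u^3\}$. Lemma 4 gives $\mathbb E_1\Gamma=E\,\delta^{-|H\cap H'|}\le u$, so $\mathbb P_1(\mathcal A^c)\le u^{-2}$.

On a full block satisfying $\mathcal A$, the helper selects each set $H$ with probability $u^{-3}w(H)$ and reports the corresponding $O$. These probabilities sum to at most one. In all other cases the helper announces that the block is full and reveals it. The disguised full blocks thus have sub-probability law $u^{-3}\,\mathbb P_1(\,\cdot\cap\mathcal A)$. Every report determines the targets and the set of marked points that were not missed.

Suppose that a block has report $O$ and that exact queries on a set $Q$ all agree with the reported marked set. The likelihood ratio of full to deficient is then

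$$\ell=u^{-3}\,\mathbb P_1(\mathcal A,\ H\cap Q=\emptyset\mid O)\le u^{-3}.\tag{5}$$

Call $O$ *ordinary* if $\mathbb P_1(\mathcal A^c\mid O)\le1/(2u)$. By Markov's inequality, a deficient block has an ordinary report with probability at least $1-2/u$. Under $\mathbb P_1$, the set $M\setminus H$ is independent of $H$ given the display. Lemma 3(b) and $s_J\ge1/u$ therefore give

$$\ell\ge\tfrac12u^{-4}\qquad\text{if }O\text{ is ordinary and }|Q|\le N_J/4.\tag{6}$$

### B.3 The rule class

Let $N=\lfloor n/(2\log(1/\theta))\rfloor$, and take $J$ largest with $u_J^{10}\le N$. Let $m$ now denote the largest odd integer at most $N/N_J$, and let $\mathcal X$ be a union of $m$ level-$J$ blocks. For large $n$,

$$u^5\le m\le N<u^{20},\qquad N/2\le|\mathcal X|\le N,\qquad\log(1/\delta)=\Theta(\log\log n).$$

Put $k=(m+1)/2$. Given targets $\tau$ for all blocks, let $\mathcal G_\tau$ consist of the rules whose marked set contains an admissible skeleton in at least $k$ blocks.

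Let $\mu$ be the law under which the blocks are independent, each full or deficient with probability $1/2$. Let $\mu_k$ and $\mu_{k-1}$ be $\mu$ conditioned on exactly $k$ and exactly $k-1$ full blocks. The two conditioning events have the same probability, which is at least $1/(m+1)$.

Under $\mu_k$, the marked set defines a rule of $\mathcal G_\tau$. Under $\mu_{k-1}$, restoring $H$ in one deficient block produces a rule, and this changes $2^J\le\log_2n$ points.

Let $W$ be a $\theta$-random subset of $\mathcal X$. By Lemma 3(d), the probability under $\mu_{k-1}$ that some deficient block contains an admissible skeleton after adding $W$ is at most $mg_J\le1/u$. Hence, with $\mu_{k-1}$-probability $1-o(1)$, the targets and the marked set satisfy

$$P_W(\text{marked set}\cup W\text{ defines a rule of }\mathcal G_\tau)\le u^{-1/2}.\tag{7}$$

The class is closed under enlarging the marked set. A noise-free sample therefore refutes it whenever marking all unseen points fails to give a rule. A sample of $\mathrm{Poisson}(n/2)$ types leaves points unseen independently with probability at most $\theta$, and it has size at most $n$ except with probability $e^{-\Omega(n)}$. Since $u>N^{1/20}$, (7) implies refutation by $n$ types with probability at least $1-n^{-1/50}$ for large $n$.

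### B.4 Few exact queries do not suffice

**Lemma 5.** *Suppose that a procedure sees all reports and makes at most $|\mathcal X|/16$ adaptive exact queries. Its transcripts under $\mu_k$ and $\mu_{k-1}$ have total variation distance at most $0.02+o(1)$.*

*Proof.* Fix the procedure's coins and first run it under $\mu$. Call a block *resolved* if the helper announces that it is full or a query contradicts its report. Resolved blocks are full.

The likelihood of a transcript factors over blocks. Given the transcript, the unresolved blocks are therefore independently full, with odds $\ell_a$ given by (5). Let $S=\sum_a\ell_a$, summed over unresolved blocks.

Except with probability $e^{-\Omega(m)}$, at least $3m/8$ blocks are deficient and have ordinary reports. At most $m/4$ blocks receive more than $N_J/4$ queries. On this event, (6) gives

$$S\ge\frac m8\cdot\frac1{2u^4}\ge\frac u{16}.$$

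Let $i$ be the number of unresolved full blocks. Its conditional mean is at most $S$. By Lemma 1, the two inequalities $S\ge u/16$ and $i\le1.01S$ hold except with $\mu$-probability $e^{-\Omega(u)}$. Since $m<u^{20}$, they also hold with $\mu_{k-1}$-probability $1-o(1)$.

Under $\mu_{k-1}$ the transcript determines $i$. Let $e_i$ be the elementary symmetric polynomial of degree $i$ in the odds $\ell_a$. Bayes' rule gives

$$\frac{\mu_k(\text{transcript})}{\mu_{k-1}(\text{transcript})}=\frac{e_{i+1}}{e_i}.$$

Adding one index to each $i$-element set and using $\ell_a\le u^{-3}$ shows that $(i+1)e_{i+1}\ge(S-iu^{-3})e_i$. For large $n$, the likelihood ratio is thus at least $0.98$ with $\mu_{k-1}$-probability $1-o(1)$. This proves the bound. □

### B.5 From tokens to exact queries

*Proof of Theorem 1.* Suppose that for every $\tau$ some design succeeds for $\mathcal G_\tau$, under the restrictions in the theorem, with budget

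$$B\le\frac{|\mathcal X|\log(1/\delta)}{384\,q^2}.$$

By Section B.3, reading $\tau$ and running this design distinguishes $\mu_k$ from $\mu_{k-1}$ with advantage at least $1/3-o(1)$. We simulate it from the reports and exact queries.

Let $r=\lfloor\log(1/\delta)/(12q^2)\rfloor$ and $\mathcal T=\{v:\delta P_-^r(v)\le P_+^r(v)\}$. By (1) and Markov's inequality,

$$P_-^r(\mathcal T^c)\le\delta e^{6rq^2}\le\sqrt\delta.$$

Let $P^\circ$ be the probability law proportional to the nonnegative measure $P_+^r-\delta P_-^r\mathbf 1_{\mathcal T}$. Generate the first $r$ tokens at each point as follows.

- If the point is marked and not missed, draw them from $P^\circ$.
- Otherwise draw $v\sim P_-^r$. If $v\notin\mathcal T$, query the point exactly, and replace $v$ by a draw from $P^\circ$ if the point is marked.

An unmarked point receives law $P_-^r$. A marked point receives law

$$\delta P_-^r\mathbf 1_{\mathcal T}+\big(1-\delta P_-^r(\mathcal T)\big)P^\circ=P_+^r.$$

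Given the targets and the marked set, these draws are independent across points, because the missed set is $\delta$-random. If the design requests more than $r$ tokens at a point, query the point exactly and generate the further tokens from its true state. The simulation is exact.

Queries of the second kind number at most $B/(r+1)\le|\mathcal X|/32$. Queries of the first kind number at most $|\mathcal X|/32$, except with probability $32\sqrt\delta=o(1)$. Aborting in that event gives a procedure that contradicts Lemma 5.

Some $\mathcal G_\tau$ therefore requires more than $|\mathcal X|\log(1/\delta)/(384q^2)=\Omega(n\log\log n/q^2)$ tokens. □

*Proof of Corollary 1.* The preceding proof requires rejection only of marked sets that satisfy (7). Take these as the no-instances and the rules as the yes-instances. Replace each point by a constant number of equal bits, so that all of its copies are erased with probability at most $\theta$. The consistency test then has one-sided error at most $u^{-1/2}$. A noisy query to any copy is one token, so the lower bound carries over. □

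## C PROOF OF THEOREM 2

Let $N=24n$ and $L=\sqrt{\log n\log\log n}$, with $n$ large.

### C.1 A kernel of low entropy

The next lemma is the density-restoring partition of Göös et al. (2017), stated for sets.

**Lemma 6.** *Let $D$ be a random subset of $[N]$ and let $K>1$. The support of $D$ can be partitioned into cells, each with a kernel contained in all of its members, so that the following hold for the kernel $T$ of the cell containing $D$. Conditional on any cell, $D\setminus T$ is $K$-spread. The entropy of $T$ is at most $E|D|\log K+1$.*

*Proof.* At step $i$, let $\rho_i>0$ be the probability of the sets not yet assigned. Choose an inclusion-maximal $T_i$ such that

$$P(T_i\subseteq D\mid D\text{ unassigned})\ge K^{-|T_i|}.$$

Such a set exists because the empty set qualifies. The $i$th cell consists of the unassigned sets that contain $T_i$. Maximality gives the spread property.

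The cell has probability $p_i\ge\rho_iK^{-|T_i|}$. The entropy is therefore at most $E|T|\log K+\sum_ip_i\log(1/\rho_i)$. Since $p_i=\rho_i-\rho_{i+1}$, the last sum is at most $\int_0^1\log(1/x)\,dx=1$. □

### C.2 Finding enough errors

Let $\mathcal E\subseteq[N]$ be hidden. An *ideal check* of index $i$ flags it with a known probability $a\ge2/3$ if $i\in\mathcal E$, and never flags it otherwise. Checks are independent, and flagged indices are not checked again.

**Lemma 7.** *Let $\mathcal W$ be a family of subsets of $[N]$ that is closed under taking subsets. There is a randomized strategy that always makes $O(NL)$ ideal checks and has the following property. If $|\mathcal E|\le Ne^{-L}$ and $[N]\setminus\mathcal E\in\mathcal W$, then with probability at least $0.89$ the flagged set $F$ satisfies*

$$P(S\setminus F\in\mathcal W)\ge\tfrac12,\tag{8}$$

*where $S$ is a $\tfrac12$-random subset of $[N]$.*

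*Proof.* With a bounded number of checks the game is finite. By the minimax theorem, it suffices to succeed on average under an arbitrary known prior on the permitted sets $\mathcal E$. Set

$$k=\lceil\log_2(20N)\rceil,\qquad\alpha=\frac1{2k},\qquad K=\log^3N,\qquad t=\Big\lceil\frac NL(4\log K+80)\Big\rceil.$$

**The strategy.** Run $k$ stages of $t$ rounds. In each round, first keep checking unflagged indices whose posterior probability of lying in $\mathcal E$ is at least $e^{-L}$, until none remains. Then choose a uniform index and check it if it is unflagged.

Each check of the first kind flags an index with conditional probability at least $\tfrac23e^{-L}$. At most $Ne^{-L}$ indices can be flagged, so the expected total number of such checks is at most $3N/2$. There are at most $kt=O(NL)$ checks of the second kind.

**The invariant.** Let $S_j$ be a $(1-\alpha)^j$-random subset of $[N]$. Call a set $A$ *$j$-sufficient* if

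$$P(S_j\setminus A\in\mathcal W)\ge1-j\alpha.$$

Supersets of a $j$-sufficient set are $j$-sufficient. Let $F_j$ be the flagged set after stage $j$. For the analysis we construct sets $D_j\subseteq\mathcal E\setminus F_j$, determined by $\mathcal E$ and the transcript so far, such that $F_j\cup D_j$ is $j$-sufficient. We may take $D_0=\mathcal E$.

Condition on the transcript after stage $j$. Apply Lemma 6 to the conditional law of $D_j$, and let $T$ be the resulting kernel. We claim that $F_j\cup T$ is $(j+1)$-sufficient.

Write $S_{j+1}=S_j\setminus U$, where $U$ is $\alpha$-random and independent of $S_j$. For large $N$, we can couple $U$ to contain $\lceil\log_2(1/\alpha)\rceil$ independent $(C_0\log N/K)$-random sets. By Lemma 2, with probability at least $1-\alpha$ it contains $D'\setminus T$ for some $D'$ in the cell of $T$. In that case

$$S_{j+1}\setminus(F_j\cup T)\subseteq S_j\setminus(F_j\cup D').$$

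The set $F_j\cup D'$ is $j$-sufficient, and $D'$ can be chosen from $U$ alone. This proves the claim. Setting $D_{j+1}=T\setminus F_{j+1}$ preserves the invariant.

**Progress.** Consider a uniform check in stage $j+1$, at an unflagged index $i$. Given the past, it flags with probability at most $e^{-L}$. Given also a value of $T$ that contains $i$, it flags with probability $a$. The Kullback–Leibler divergence of the second law from the first is at least

$$aL-\log2\ge L/2.$$

Average over $i$, $T$, and the past. The conditional mutual information between $T$ and the outcome is at least $L/(2N)$ times the expected number of currently unflagged elements of $T$. This is at least $\frac L{2N}E|D_{j+1}|$.

By the chain rule, the information from all $t$ rounds is at most the conditional entropy of $T$ at the start of the stage. Lemma 6 gives

$$t\,\frac L{2N}\,E|D_{j+1}|\le E|D_j|\log K+1,\qquad\text{so}\qquad E|D_{j+1}|\le\tfrac12E|D_j|+\tfrac1{40}.$$

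It follows that $E|D_k|\le N2^{-k}+1/20\le1/10$. With probability at least $0.9$, the set $D_k$ is empty and $F_k$ is $k$-sufficient. This implies (8), because $(1-\alpha)^k\ge1/2$ and $\mathcal W$ is closed under taking subsets.

Finally, abort after $150N$ checks of the first kind. By Markov's inequality this costs at most $0.01$ in success probability. □

### C.3 The design

*Proof of Theorem 2.* A majority of $O(q^{-2})$ tokens, followed by a suitable random flip, gives a *vote* on a state with error probability exactly $1/4$. It suffices to use $O(NL)$ votes.

Draw $N$ types. Give each a provisional label $y_i$ by a majority of $O(L)$ votes, with error probability $\gamma\le e^{-2L}$. The set $\mathcal E=\{i:y_i\ne Z_i\}$ is $\gamma$-random and independent of the types. Let

$$\mathcal W=\{S\subseteq[N]:\text{ some }g\in\mathcal G\text{ has }g(X_i)=y_i\text{ for all }i\in S\}.$$

Run the strategy of Lemma 7, and accept exactly when (8) holds.

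**Implementing checks.** Let $d=\lceil2\log N\rceil$. To check $i$, start a walk at $0$. Step up when a fresh vote disagrees with $y_i$, and step down otherwise. Stop at $-1$ or $d$, and flag $i$ if the walk reaches $d$.

By the gambler's ruin formula, an index in $\mathcal E$ is flagged with probability $a=(2/3)/(1-3^{-d-1})$. Any other index is flagged with probability at most $3^{-d}\le N^{-2}$. The run therefore agrees with one that uses ideal checks, except with probability $O(NL/N^2)=o(1)$.

By Wald's identity, a check uses at most $2$ votes in expectation outside $\mathcal E$, and at most $2d$ inside it. An index of $\mathcal E$ is checked at most $3/2$ times in expectation. The expected number of votes is thus $O(NL)+3d\gamma N=O(NL)$. Stop at twenty times this bound, which adds at most $0.05$ to each error probability.

**Populations that follow $\mathcal G$.** Here $[N]\setminus\mathcal E\in\mathcal W$, and $|\mathcal E|\le Ne^{-L}$ except with probability $e^{-L}$. By Lemma 7 the design accepts with probability at least $0.84-o(1)$.

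**Refutable populations.** With ideal checks $F\subseteq\mathcal E$, so acceptance requires $P_S(S\setminus\mathcal E\in\mathcal W)\ge1/2$. The indices in $S\setminus\mathcal E$ are chosen independently of the types and carry correct labels. With probability $1-o(1)$ there are at least $6n$ of them. They then contain six independent noise-free samples of size $n$, so

$$P(S\setminus\mathcal E\in\mathcal W)\le2^{-6}+o(1).$$

By Markov's inequality the design accepts with probability at most $1/32+0.05+o(1)$. Both error probabilities are below $1/3$ for large $n$. □
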